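# Approximate Linear Prediction Profile Models of Quasi-Polynomial Dimension for Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction profile model tracks chosen predictions about a partially observable system, treating actions and observations as unmodeled inputs. An exact model of this kind can have infinite linear dimension even when the system is a small POMDP. We show that the predictions can nevertheless be tracked approximately in quasi-polynomial dimension. For every POMDP with $n$ hidden states and every horizon $H$, we construct a random input-driven linear recurrence with a linear read-out and dimension $\exp(O(\log^6(nH/\varepsilon\delta)))$. Under any policy chosen independently of the model, with probability at least $1-\delta$ it reports the belief state to within $\varepsilon$ throughout the first $H$ steps. No assumption is made about mixing, observability, or the number of distinct predictions. The same construction shows that, for a fixed policy and horizon, every finite POMDP is close in total variation to a softmax model whose logits have quasi-polynomial rank. By contrast, finite-state and stochastic profile models can require $2^{\Omega(n)}$ states. A single linear model that serves every policy with failure probability at most $1/(9n)$ can require dimension $2^{\Omega(\sqrt n)}$. The results concern representation, and we do not give a learning algorithm.

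## 1. Introduction

An agent often needs only a few predictions about its environment. Talvitie and Singh (2011) proposed that it model the dynamics of those predictions directly. They call the vector of predictions a *prediction profile*, and they regard it as the output of a dynamical system whose inputs are the agent's actions and observations. They measure the complexity of this system by its linear dimension.

Their analysis points in two directions. The profile system can be arbitrarily simpler than the environment. It can also be far more complex, and its linear dimension is infinite whenever there are infinitely many profiles (their Corollary 16). That happens already for a two-state POMDP with a noisy sensor. They therefore assume finitely many profiles. They name the removal of this assumption as a direction for future work, suggesting that one might give up some accuracy in exchange for a simpler model.

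This leaves a basic question open. If a small POMDP can make the predictions, do the predictions themselves approximately follow low-dimensional linear dynamics? Rounding beliefs to a grid gives a model exponentially larger than the POMDP. Remembering a short window of history works only when the distant past matters little.

We show that quasi-polynomial dimension suffices for every finite POMDP over a finite horizon, provided that a small probability of failure is allowed (Theorem 2). We also show that merging similar profiles into finitely many states cannot achieve this (Proposition 10).

### 1.1 An Example

There are $k$ cards on a table. One of them, at an unknown position $i$, is marked, and it has an unknown color $c\in\{0,1\}$. Looking at position $j$ shows $c$ if $j=i$, and shows a fair coin otherwise. The agent looks once at each position. It is then told $i$ and must predict $c$.

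A POMDP for this game has $2k$ hidden states. A finite-state profile model must remember a constant fraction of the $k$ observed bits, because it does not know which one will matter. It therefore has exponentially many states. A linear model can keep the bits in $k$ coordinates and copy out the right one at the end.

Now let every look be noisy, and let the mark move at random between looks. The prediction becomes a ratio of two sums over hidden paths. Each sum obeys a small linear recurrence, but the ratio does not. One could replace division by a polynomial approximation of $1/z$, but the denominator can range over exponentially different magnitudes as the game goes on, so the degree would be enormous. The task is to make a linear recurrence discover the magnitude of its own state.

### 1.2 Dynamical Systems and Predictions

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. A *letter* is a pair $\sigma=ao$ in $\Sigma=\mathcal A\times\mathcal O$. A POMDP with $n$ hidden states is given by an initial distribution $\alpha$, written as a row vector, and matrices

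$$M_{ao}(s,s')=\Pr(s',o\mid s,a).$$

For a word $h=\sigma_1\cdots\sigma_t$, write $M_h=M_{\sigma_1}\cdots M_{\sigma_t}$, and likewise for other families of matrices. Let $\mathbf 1$ be the all-ones column, and put

$$p(h)=\alpha M_h\mathbf 1,\qquad b(h)=\frac{\alpha M_h}{p(h)}.$$

A word with $p(h)>0$ is a *history*, and $b(h)$ is its *belief state*.

A *test* is a future event under specified future behavior. Its *prediction* at $h$ has the form $b(h)r$ for a column $r\in[0,1]^n$. An estimate of $b(h)$ with $\ell_1$ error $\varepsilon$ therefore gives every prediction to within $\varepsilon$, by a linear map.

A *policy* may be randomized and may depend on the whole history. It is *blind* if it ignores observations. Under a policy $\pi$, the probability of $h$ is $\pi(h)p(h)$, where $\pi(h)$ is the product of the action probabilities along $h$. We write $h_t$ for the history at time $t$.

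Throughout, $n,H\ge2$ and $0<\varepsilon,\delta\le1/2$. All implied constants are absolute.

## 2. Linear Profile Models

**Definition 1.** A *linear model* of dimension $R$ consists of a row vector $\iota\in\mathbb R^R$, a real $R\times R$ matrix $A_\sigma$ for each letter, and a read-out matrix $\beta$. Its state and output at a word $h$ are

$$x(h)=\iota A_h,\qquad f(h)=x(h)\beta.$$

It is *stochastic* if $\iota$ and the rows of every $A_\sigma$ are probability vectors and the entries of $\beta$ lie in $[0,1]$. A *random linear model* is a distribution over linear models of one dimension. It is sampled once, before interaction begins.

### 2.1 Relation to Earlier Models

A predictive state representation (Littman, Sutton, & Singh, 2002) of the profile system has one matrix for each pair of a letter and an emitted profile. Summing over the emitted profile gives matrices $A_\sigma$. With one more coordinate for each test, holding its latest expected prediction, this is a linear model.

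In the same way, a POMDP model of the profile system gives a stochastic model when it is used to report an expected prediction. Deterministic finite-state models are also stochastic models.

Definition 1 asks only for the current predictions, which are what an agent uses. It does not ask for joint probabilities of sequences of profiles, as the linear dimension of Talvitie and Singh does.

The linear read-out is essential to the question. With a final division, the vector $\alpha M_h$ would suffice. That vector is the generative model itself, and its linear outputs are joint probabilities of past and future events. We ask for a linear system whose outputs are the conditional probabilities.

### 2.2 The Main Result

**Theorem 2.** *For every POMDP with $n$ hidden states and all $H,\varepsilon,\delta$, there is a random linear model of dimension*

$$\exp\!\left(O\!\left(\log^6\frac{nH}{\varepsilon\delta}\right)\right)$$

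*such that, for every policy chosen independently of the sampled model,*

$$\Pr\big(\|f(h_t)-b(h_t)\|_1\le\varepsilon\ \text{ for all }t\le H\big)\ge1-\delta.$$

*The probability is over the model and the trajectory. In particular, each fixed policy has a non-random model with this guarantee.*

The dimension does not depend on the number of actions, observations, tests, or distinct profiles. If a prediction is clipped to $[0,1]$, its mean squared error at each time is at most $\varepsilon^2+\delta$.

The theorem also preserves the original attraction of profile models. Suppose part of each observation is a move chosen by a dealer who sees the history but not the hidden state. We may count that move as part of the action, so that the agent and dealer together form a policy. Then $n$ counts only the states of the cards. The system seen by the agent may have infinite linear dimension.

## 3. Constructing the Model

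The model rescales its unnormalized belief by a power of two at every step. It cannot compute the right power in advance, so it sums over all sequences of guesses. Each sequence is multiplied by a collection of checks. With high probability, every check equals exactly one on a single good sequence, and some check equals exactly zero on each other sequence.

Two things are needed for this to work. The checks must be exact, since even a tiny weight on a wrong guess could be multiplied by a huge number. Also, few checks may be in progress at once, since simultaneous checks multiply the dimension.

### 3.1 Layered Functions

**Definition 3.** Let $\Gamma_1,\dots,\Gamma_\ell$ be finite sets. A *layered representation* of $F:\Gamma_1\times\cdots\times\Gamma_\ell\to\mathbb R$ is an identity

$$F(\gamma_1,\dots,\gamma_\ell)=C_1(\gamma_1)\cdots C_\ell(\gamma_\ell),$$

where $C_u(\gamma)$ is an $r_{u-1}\times r_u$ matrix and $r_0=r_\ell=1$. For $0<u<\ell$, we call $r_u$ the *size at cut $u$*. We say that $F$ has *width* at most $R$ if it has a representation with every $r_u\le R$.

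**Lemma 4.** *Layered representations have the following closure properties.*

1. *Sizes at each cut add under sums of functions and multiply under products. A polynomial of degree $D\ge1$ in a function of width $R$ has width at most $(2R)^D$.*
2. *A function of an interval of positions extends to the whole word, with size one at every cut not strictly inside that interval.*
3. *If each $\Gamma_u=\Sigma\times\mathcal J$, then $\sum_{d\in\mathcal J^\ell}F(w,d)$ has a representation on $\Sigma^\ell$ with the same sizes as $F$.*
4. *A function on $\Sigma^\ell$ of width $R$ is the output of a linear model of dimension at most $(\ell+1)R$ that outputs zero on words of other lengths.*

*Proof.* For (1), use direct sums and Kronecker products, and note that $\sum_{i=0}^DR^i\le(2R)^D$. For (2), pad with the scalar $1$. For (3), replace $C_u(\sigma,d)$ by $\sum_dC_u(\sigma,d)$. For (4), use one block of coordinates for each $u=0,\dots,\ell$. Let $A_\sigma$ send block $u-1$ to block $u$ by $C_u(\sigma)$, and send the last block to zero. Start in the first block and read the last. □

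Part (3) says that guessing costs no dimension. Only checking does.

### 3.2 An Exact Check of Magnitude

Suppose each $\gamma\in\Gamma_u$ specifies a nonnegative matrix $B_u(\gamma)$, of shape $1\times n$ for $u=1$ and $n\times n$ otherwise. For a given word, let

$$v_u=B_1(\gamma_1)\cdots B_u(\gamma_u).$$

Call the word *$\Lambda$-balanced* if, for every $u$, each entry of $v_u$ is at least $1/\Lambda$ and $v_u\mathbf 1\le\Lambda$.

**Lemma 5.** *Let $\ell\le H$ and $\Lambda\ge2$, and let $\mathcal J$ be the set of integers of absolute value at most $\lceil\log_2\Lambda\rceil+3$. There are jointly distributed random functions $(E_j)_{j\in\mathcal J}$, each of width at most*

$$\exp\!\left(O\!\left(\log\Lambda\cdot\log\frac{|\mathcal J|}{\delta}\cdot\log\frac{nH\Lambda}{\delta}\right)\right),$$

*with the following property. For each $\Lambda$-balanced word, with probability at least $1-\delta$ there is $j^*\in\mathcal J$ such that, on that word,*

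$$E_{j^*}=1,\qquad E_j=0\ \text{ for all }j\ne j^*,\qquad \tfrac18\le2^{-j^*}v_\ell\mathbf 1\le8.$$

*Proof.* See Appendix A.1. □

The proof replaces $v_u$ by a population of particles that occupy distinct slots. The occupancy vector evolves linearly. Suitable random samples of it have small integer sizes, and a low-degree polynomial can threshold a small integer exactly.

### 3.3 Scheduling the Checks

Lemma 5 needs the magnitude to stay in a moderate range at all intermediate times. Checking every prefix would ensure this, but would keep up to $H$ checks in progress. We instead check dyadic intervals, arranged as in a Fenwick (1994) tree. This works for positive matrices, whose products have nearly multiplicative magnitudes.

**Theorem 6.** *Let $\kappa\ge2$, let each $G_\sigma$ be an $n\times n$ matrix with entries in $[1,\kappa]$, and let $\alpha$ be a probability vector. Put $Z(w)=\alpha G_w\mathbf 1$ and $L=\ln(n\kappa H/\varepsilon\delta)$. There is a random linear model of dimension $\exp(O(L^6))$, with a vector output $f$ and a scalar output $g$, such that for every word $w$ of length at most $H$,*

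$$\Pr\left(\left\|f(w)-\frac{\alpha G_w}{Z(w)}\right\|_1\le\varepsilon\ \text{ and }\ |g(w)-\ln Z(w)|\le\varepsilon\right)\ge1-\delta.$$

*The outputs are exact on the empty word and zero on words longer than $H$.*

*Proof.* By Lemma 4(4), it suffices to construct layered functions of width $\exp(O(L^6))$ for each length $1\le T\le H$. We then take a direct sum over lengths and output coordinates, with one extra coordinate for the empty word.

Fix $T$. Set

$$\lambda=\lfloor\log_2H\rfloor+1,\qquad\Lambda=n\kappa(8\kappa)^\lambda,$$

and take $\mathcal J$ from Lemma 5. Attach a guess $d_t\in\mathcal J$ to each letter of $w=\sigma_1\cdots\sigma_T$. For $0\le i\le j\le T$, define

$$v(i,j)=2^{-(d_{i+1}+\cdots+d_j)}\,\alpha G_{\sigma_{i+1}}\cdots G_{\sigma_j},\qquad z(i,j)=v(i,j)\mathbf 1.$$

In particular, $z(i,i)=1$.

For a nonempty word $w'$, the entries of the column $G_{w'}\mathbf 1$ are within a factor $\kappa$ of each other. Averaging that column with $v(i,j)/z(i,j)$ instead of $\alpha$ changes the result by at most this factor. Hence

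$$\frac1\kappa\le\frac{z(i,l)}{z(i,j)\,z(j,l)}\le\kappa\qquad(i<j<l).\tag{1}$$

The entries of the row $\alpha G_{w'}$ are also within a factor $\kappa$ of each other, so

$$v(i,j)(s)\ge\frac{z(i,j)}{n\kappa}\qquad(i<j).\tag{2}$$

*The checks.* For $t<T$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Set $T^-=0$.

For each $t$, apply Lemma 5 to the positions $t^-+1,\dots,t$, with failure probability $\delta/H$ and fresh randomness. At a position $u<t$, the alphabet is $\Sigma\times\mathcal J$ and the matrix is $2^{-d_u}G_{\sigma_u}$. At position $t$, the alphabet is $\Sigma$ and the matrix is $G_{\sigma_t}$. The first matrix of the interval is multiplied on the left by $\alpha$.

The resulting functions $E^t_j$ do not depend on $d_t$, and the quantity they measure is $2^{d_t}z(t^-,t)$. Define

$$V_t(w,d)=\sum_{j\in\mathcal J}\mathbb I[d_t=j]\,E^t_j.$$

We have $\log\Lambda=O(L^2)$ and $|\mathcal J|=O(L^2)$. The three factors in the exponent of Lemma 5 are therefore $O(L^2)$, $O(L)$ and $O(L^2)$, so $V_t$ has width $\exp(O(L^5))$.

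Among the intervals $(t^-,t]$ with $t<T$, those of equal length are disjoint. Their lengths are powers of two not exceeding $H$, and intervals of length one contain no cut. Counting also $(0,T]$, each cut lies strictly inside at most $\lambda$ intervals. By Lemma 4, the product $V=\prod_{t=1}^TV_t$ has width $\exp(O(L^6))$.

*Exactly one sequence of guesses survives.* Fix $w$. We define $d_1^*,d_2^*,\dots$ in turn. Suppose $d_1^*,\dots,d_{t-1}^*$ have been determined from the randomness of the first $t-1$ checks, and that with these guesses

$$\tfrac18\le z(u^-,u)\le8\qquad\text{for all }u<t.\tag{3}$$

We claim that the input to check $t$ is $\Lambda$-balanced. Let $t^-<u<t$. Clearing the lowest nonzero digits of $u$ one at a time reaches $t^-$ in at most $\lambda$ steps. Thus $(t^-,u]$ is tiled by at most $\lambda$ intervals to which (3) applies. By (1),

$$(8\kappa)^{-\lambda}\le z(t^-,u)\le(8\kappa)^\lambda.\tag{4}$$

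Together with (2), this gives the required bounds at position $u$.

At position $t$, the vector is $v(t^-,t-1)G_{\sigma_t}$. Its entries lie between $z(t^-,t-1)$ and $\kappa z(t^-,t-1)$. Since (4) also holds for $u=t^-$, these entries are at least $1/\Lambda$ and their sum is at most $\Lambda$. This proves the claim.

The input to check $t$ is independent of that check's randomness. So, with conditional probability at least $1-\delta/H$, Lemma 5 supplies an index $j^*$. Set $d_t^*=j^*$. Then (3) holds for $u=t$ as well.

With probability at least $1-\delta$, all $T$ steps succeed, and $V(w,d^*)=1$. Consider any $d\ne d^*$, and let $t$ be the first position where they differ. The functions $E^t_j$ receive the same input under $d$ as under $d^*$. Hence $V_t(w,d)=0$, and $V(w,d)=0$ whatever values the other checks take. On this event, every function $\Phi$ satisfies

$$\sum_dV(w,d)\,\Phi(w,d)=\Phi(w,d^*).\tag{5}$$

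*The outputs.* Write $v=v(0,T)$ and $z=z(0,T)$. Let $D=\lceil64\ln(64/\varepsilon)\rceil$, and define

$$\Phi_s=\frac{v(s)}8\sum_{i=0}^{D-1}\left(1-\frac z8\right)^i\qquad(1\le s\le n),$$

$$\Phi_0=(\ln2)\sum_{t=1}^Td_t+\ln8-\sum_{i=1}^D\frac1i\left(1-\frac z8\right)^i.$$

The functions $v(s)$ and $z$ have width at most $n$, and $\sum_td_t$ has width at most $T$. So $\Phi_0,\dots,\Phi_n$ have width $\exp(O(L^2))$. Put

$$f(w)(s)=\sum_dV\Phi_s,\qquad g(w)=\sum_dV\Phi_0.$$

By Lemma 4, these have width $\exp(O(L^6))$.

Because $T^-=0$, at $d^*$ we have $0\le1-z/8\le63/64$. There,

$$\Phi_s=\frac{v(s)}z\left(1-\left(1-\frac z8\right)^D\right),\qquad|\Phi_0-\ln Z(w)|\le64\left(\frac{63}{64}\right)^D\le\varepsilon.$$

Finally, $v/z=\alpha G_w/Z(w)$ and $(63/64)^D\le\varepsilon$. The theorem follows from (5). □

### 3.4 From Positive Matrices to All POMDPs

A general POMDP has zero entries. Filling them in slightly changes the belief by little on most histories, under any policy. This makes $\kappa$ polynomially large, which is affordable because Theorem 6 depends on $\kappa$ only through its logarithm.

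*Proof of Theorem 2.* Let $\eta=\varepsilon\delta/(16H^2)$ and $c_\sigma=\mathbf 1^\top M_\sigma\mathbf 1$, and put

$$M'_\sigma=M_\sigma+\frac{\eta c_\sigma}{n^2}\mathbf 1\mathbf 1^\top.$$

If $c_\sigma>0$, the matrix $G_\sigma=n^2M'_\sigma/(\eta c_\sigma)$ has entries in $[1,\kappa]$, where $\kappa=1+n^2/\eta$. Letters with $c_\sigma=0$ never occur, and for them we take $G_\sigma=\mathbf 1\mathbf 1^\top$.

Define $p'$ and $b'$ from $M'$ as $p$ and $b$ were defined from $M$. Scalar factors cancel, so $b'(h)=\alpha G_h/Z(h)$ at every history.

For each action, $\sum_oc_{ao}=n$. Therefore $\sum_oM'_{ao}\mathbf 1=(1+\eta)\mathbf 1$. Fix a policy, extended arbitrarily to impossible words. Then

$$\sum_{|h|=t}\pi(h)p'(h)=(1+\eta)^t.$$

Since $\alpha M'_h\ge\alpha M_h$ entrywise, $b'(h)$ is a mixture that gives weight $p(h)/p'(h)$ to $b(h)$. Thus

$$\|b'(h)-b(h)\|_1\le2\left(1-\frac{p(h)}{p'(h)}\right)\le2\,\frac{p'(h)-p(h)}{p(h)}.$$

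Taking expectations, for $t\le H$,

$$\mathbb E\|b'(h_t)-b(h_t)\|_1\le2\big((1+\eta)^t-1\big)\le4\eta H.$$

By Markov's inequality and a union bound, the distance exceeds $\varepsilon/2$ at some $t\le H$ with probability at most $8\eta H^2/\varepsilon=\delta/2$.

Now apply Theorem 6 with accuracy $\varepsilon/2$ and failure probability $\delta/(2H)$. The trajectory is independent of the model. So, with probability at least $1-\delta/2$, the output is within $\varepsilon/2$ of $b'$ at every prefix. The triangle inequality gives the guarantee, and $\log\kappa=O(\log(nH/\varepsilon\delta))$ gives the dimension. □

## 4. Consequences

### 4.1 Predictions as Features for Control

Talvitie and Singh give binned predictions to a controller. Such a controller depends on the sampled model, so Theorem 2 does not apply to it directly. Randomly shifting the bins repairs this.

**Corollary 7.** *Fix $q$ tests and an integer $B\ge1$. Consider a controller that sees the history and, for each current prediction $y$, the bin $\lfloor By+U\rfloor$. Each $U$ is fresh and uniform on $[0,1)$. Replace the true predictions by those of the random model of Theorem 2. Then the law of the $H$-step trajectory, averaged over the model, changes by at most $\delta+qBH\varepsilon$ in total variation.*

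*Proof.* With the true predictions, the controller is a policy independent of the model. Run the model alongside it. Except with probability $\delta$, all the model's predictions are within $\varepsilon$. Two numbers within $\varepsilon$ of each other fall into different shifted bins with probability at most $B\varepsilon$. If all $qH$ bins agree, the two controllers can be coupled to produce the same trajectory. □

### 4.2 Unbounded Histories

For POMDPs with positive matrices, the horizon can be removed.

**Corollary 8.** *Suppose that within each $M_\sigma$ the entries are positive and differ by a factor of at most $\kappa\ge2$. There is a random linear model of dimension $\exp(O(\log^6(n\kappa/\varepsilon\delta)))$ such that each history $h$, of any length, satisfies $\Pr(\|f(h)-b(h)\|_1\le\varepsilon)\ge1-\delta$.*

*Proof.* Rescale the matrices to have entries in $[1,\kappa]$. Such a matrix maps all beliefs into a set of diameter at most $2\ln\kappa$ in Hilbert's projective metric. It also contracts that metric by a factor of at most $(\kappa-1)/(\kappa+1)$ (Birkhoff, 1957). Beliefs at projective distance $\theta$ are within $e^\theta-1$ in $\ell_1$. So for some $\tau=O(\kappa\log(\kappa/\varepsilon))$ with $\tau\ge3$, the belief computed from the last $\tau$ letters alone is within $\varepsilon/2$ of $b(h)$.

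Take the model of Theorem 6 with horizon $\tau$ and accuracy $\varepsilon/2$. Make $\tau+1$ copies of its state space. Copy $0$ holds $\iota$ forever. The others start at zero, and on letter $\sigma$, copy $j+1$ receives copy $j$ multiplied by $A_\sigma$. Copy $\tau$ then holds the state for the last $\tau$ letters, or zero if the history is shorter. Read that copy, and add the output of a model with horizon $\tau-1$ to cover the short histories. □

### 4.3 POMDPs Are Close to Systems of Low Logit Rank

A *softmax system* of dimension $R$ has a linear state $x(h)=\iota A_h\in\mathbb R^R$ and a column $u_{ao}$ for each letter. It emits $o$ after action $a$ with probability proportional to $\exp(x(h)u_{ao})$.

Arrange its logits in a matrix, with a row for each history and a column for each continuation and next letter. This matrix has rank at most $R$. A POMDP has low rank in its probabilities, a property that taking logarithms does not preserve.

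**Corollary 9.** *For every POMDP with $n$ hidden states, every policy, and all $H,\varepsilon$, there is a softmax system of dimension $\exp(O(\log^6(nH|\mathcal O|/\varepsilon)))$ whose $H$-step trajectory law under that policy is within $\varepsilon$ of the POMDP's in total variation. Hidden Markov models are the case of a single action.*

*Proof.* Let $\eta=\varepsilon/(3H)$, and define a new POMDP by

$$M''_\sigma=(1-\eta)M_\sigma+\frac{\eta}{n|\mathcal O|}\mathbf 1\mathbf 1^\top.$$

Its trajectory law is within $\eta H=\varepsilon/3$ of the original. For $\kappa=n|\mathcal O|/\eta$, the matrices $G_\sigma=\kappa M''_\sigma$ have entries in $[1,\kappa]$. The new POMDP emits $o$ with probability proportional to $Z(hao)$.

Apply Theorem 6 with accuracy $\theta=\varepsilon/(6H)$ and failure probability $\delta'=\varepsilon/(3H|\mathcal O|)$. Use $g(hao)$ as the logit of $o$. It is linear in $x(h)$, because $x(hao)=x(h)A_{ao}$.

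For fixed $h$ and $a$, all $|\mathcal O|$ logits are within $\theta$ except with probability $|\mathcal O|\delta'$. When they are, each observation receives at least $e^{-2\theta}$ times its correct probability, so the one-step total variation error is at most $2\theta$.

The distance between trajectory laws is at most the sum of the expected one-step errors under the new POMDP. Averaged over the model, this is at most $H(2\theta+|\mathcal O|\delta')=2\varepsilon/3$. Some sampled model does at least as well as the average. □

## 5. Limits of Simpler Models

The models of Theorem 2 are not stochastic. They depend on a random draw or on the policy, and they may be very wrong on rare histories. We now show that none of these features can be removed in general.

### 5.1 Finite-State and Stochastic Models

**Proposition 10.** *For every even $n$, there are a POMDP with $n$ hidden states, a test, and a blind policy with the following property. Every stochastic model whose mean absolute prediction error at time $n/2+1$ is at most $1/4$ has dimension at least $2^{n/11}$.*

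*Proof.* Use the first game of Section 1.1, with $k=n/2$ and $(i,c)$ uniform. The policy looks at positions $1,\dots,k$ and then takes an action that reveals $i$. The test is that a further action, which reveals $c$, shows $1$.

The observed bits $X_1,\dots,X_k$ are uniform and independent of $i$, and the correct prediction is $X_i$. Given $X$, draw a state $S$ from the model's state distribution after $k$ steps. From $S$ and a position $j$, we can guess $X_j$ as follows. Apply the transition for "the position is $j$," then toss a coin whose bias is the read-out.

Let $e_j$ be the error probability of this guess. The average of the $e_j$ is the model's mean absolute error. Let $\mathsf h$ be the binary entropy and $R$ the dimension. Independence of the bits, Fano's inequality, and concavity give

$$\log_2R\ge I(X;S)\ge\sum_jI(X_j;S)\ge\sum_j\big(1-\mathsf h(e_j)\big)\ge k\big(1-\mathsf h(1/4)\big)>\frac n{11}.\qquad\square$$

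By averaging, the bound also applies to random stochastic models that meet the guarantee of Theorem 2 for this test with $\varepsilon=\delta=1/8$.

### 5.2 Models That Must Control Their Rare Errors

**Proposition 11.** *For every $n=k+1$ with $k$ a positive multiple of four, there are a POMDP with $n$ hidden states, a test, and a blind policy $\pi_0$ with the following property. A non-random linear model has dimension $2^{\Omega(\sqrt n)}$ if its prediction at time $2k$ satisfies either condition below.*

1. *Under every policy, it is within $1/10$ with probability at least $1-1/(9n)$.*
2. *Under $\pi_0$, its mean squared error without clipping is at most $1/(900n)$.*

*Proof.* See Appendix A.2. □

Theorem 2 meets the first condition in quasi-polynomial dimension if the model may be random. It meets the second if the output is clipped to $[0,1]$.

## 6. Related Work

Talvitie and Singh (2011) bound the exact linear dimension of a profile system by the number of distinct beliefs, which can be infinite. Theorem 2 concerns the weaker task of tracking current predictions approximately, and its bound is in terms of the number of hidden states.

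Small finite-state approximations are known when recent history is sufficient. Sharan, Kakade, Liang, and Valiant (2018) show that a window of logarithmic length predicts the next observation of a hidden Markov model well on average over time. Golowich, Moitra, and Rohatgi (2023) obtain short windows under an observability assumption. Theorem 2 covers all times up to $H$ and all tests, including tests the policy never executes. Proposition 10 shows that small finite-state models cannot do this.

The closest work on linear filtering that we know is by Zhao, Eberhard, Khammassi, Sayed, and Muehlebach (2026). Their filters reproduce belief logits exactly for deterministic transitions, and decode the state with vanishing error for nearly deterministic ones. They are much smaller and simpler than ours. Our construction handles arbitrary transitions, using recurrence matrices that depend on the observation.

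Softmax systems are essentially the input-switched affine networks of Foerster, Gilmer, Sohl-Dickstein, Chorowski, and Sussillo (2017). Golowich, Liu, and Shetty (2025) relate time-varying networks of this kind to low logit rank, and observe approximately low logit rank in language models. Corollary 9 shows that this class approximates every hidden Markov model over a finite horizon at quasi-polynomial cost.

Several ingredients of our proof are classical. Estimating a size by sampling at geometrically spaced rates goes back to Stockmeyer (1983). Real polynomials that are exactly right with high probability were developed by Beigel, Reingold, and Spielman (1991), Tarui (1993), and Aspnes, Beigel, Furst, and Rudich (1994). Alman and Williams (2017) study the corresponding notion of probabilistic rank. Branching particles are a standard tool in filtering (Crisan, Del Moral, & Lyons, 1999). What we add is a way to combine these within one linear recurrence, by guessing the normalizers and verifying them exactly on intervals that rarely overlap.

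The lower bounds adapt known arguments. Proposition 10 uses the usual information bound for the index problem (see Kremer, Nisan, & Ron, 1999). Proposition 11 uses the disjointness bound of Razborov (2003), in the form given by Sherstov (2011).

## 7. Conclusions and Future Directions

The predictions of any finite POMDP can be tracked over a finite horizon, approximately and with high probability, by a linear model of quasi-polynomial dimension. Infinitely many profiles are therefore not in themselves a barrier to compact linear representation. The choice of representation matters a great deal, since finite-state and stochastic models can be exponentially large.

Our construction starts from a known POMDP and relies on exact cancellation among possibly very large numbers. It is not a practical filter, and we have not shown how to learn such a model from experience.

Two questions about representation remain. We do not know whether polynomial dimension suffices in Theorem 2. We also do not know whether the theorem extends to all systems of linear dimension $n$, since our particles require nonnegative matrices.

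## Appendix A.

### A.1 Proof of Lemma 5

*Proof.* Set

$$\theta=\frac1{8H},\qquad N=\frac{512\,nH^3\Lambda}{\delta},\qquad W=\left\lceil\frac{8HN^2\Lambda^2}{\delta}\right\rceil,\qquad K=\left\lceil6\ln\frac{6|\mathcal J|}{\delta}\right\rceil.$$

*The particles.* A *slot* is a pair $(s,i)$ with $1\le s\le n$ and $1\le i\le W$. For each position and letter, draw a matrix $\widetilde B_u(\gamma)$ as follows, with all entries independent.

- For $u=1$, it is a row indexed by slots. Its entry at $(s,i)$ is Poisson with mean $NB_1(\gamma)(s)/W$.
- For $u>1$, it is square. Its entry from $(s,i)$ to $(s',i')$ is Poisson with mean $B_u(\gamma)(s,s')/W$.

Fix a $\Lambda$-balanced word, and let

$$X_u=\widetilde B_1(\gamma_1)\cdots\widetilde B_u(\gamma_u),\qquad S_u(s)=\sum_iX_u(s,i).$$

Call step $u$ *good* if every entry of $X_u$ is $0$ or $1$ and, entrywise,

$$(1-\theta)^uNv_u\le S_u\le(1+\theta)^uNv_u.$$

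For $u\le H$, both factors $(1\pm\theta)^u$ lie in $[7/8,8/7]$.

Condition on the matrices before position $u$, and suppose the earlier steps were good. Put $\mu=S_{u-1}B_u(\gamma_u)$, or $\mu=Nv_1$ if $u=1$. The entries $X_u(s,i)$ are then independent Poisson variables with means $\mu(s)/W$. For $u>1$ this holds because $X_u$ is a sum of distinct rows of $\widetilde B_u(\gamma_u)$.

Nonnegativity of $B_u$ gives

$$(1-\theta)^{u-1}Nv_u\le\mu\le(1+\theta)^{u-1}Nv_u.$$

By balance, $\mu(s)\ge N/(2\Lambda)$ and $\sum_s\mu(s)\le2N\Lambda$.

Each $S_u(s)$ is Poisson with mean $\mu(s)$. By Chebyshev's inequality, the probability that some $S_u(s)$ differs from $\mu(s)$ by more than $\theta\mu(s)$ is at most

$$\sum_s\frac1{\theta^2\mu(s)}\le\frac{128\,nH^2\Lambda}{N}=\frac{\delta}{4H}.$$

A Poisson variable with mean $x$ is at least two with probability at most $x^2/2$. So the probability that some entry of $X_u$ exceeds one is at most

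$$\sum_s\frac{\mu(s)^2}{2W}\le\frac{2N^2\Lambda^2}{W}\le\frac{\delta}{4H}.$$

Hence all steps are good with probability at least $1-\delta/2$. In that case $X_\ell$ is a zero-one vector with $Ny$ ones, where

$$\frac78\le\frac{y}{v_\ell\mathbf 1}\le\frac87.\tag{6}$$

*The samples.* For each $j\in\mathcal J$, independently draw a column $\xi_j$ with independent Poisson entries of mean $K2^{-j}/N$. Let $Y_j=X_\ell\xi_j$. As a function of the word, $Y_j$ has width at most $nW$.

Condition on particle matrices for which all steps are good. Then $Y_j$ is Poisson with mean $Ky2^{-j}$. Let $j_0$ be the integer with $2\le y2^{-j_0}<4$. By (6) and balance, $j_0\in\mathcal J$.

For a Poisson variable $Y$ with mean $x$, the Chernoff bounds give $\Pr(Y\le x/2)\le e^{-x/8}$. They also give $\Pr(Y\ge2x')\le e^{-x'/3}$ for $x'\ge x$. Consequently, except with probability $3|\mathcal J|e^{-K/6}\le\delta/2$,

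$$Y_{j_0}\ge K,\qquad Y_j\le8K\ \text{ for all }j\ge j_0,\qquad Y_j<K\ \text{ for all }j\ge j_0+3.\tag{7}$$

Assume (7), and let $j^*$ be the largest index with $Y_{j^*}\ge K$. Then $j_0\le j^*\le j_0+2$, so $1/2\le y2^{-j^*}<4$. By (6), $2^{-j^*}v_\ell\mathbf 1$ lies in $[1/8,8]$.

*The polynomials.* Let $Q$ be the polynomial of degree at most $8K$ that equals $0$ on $\{0,\dots,K-1\}$ and $1$ on $\{K,\dots,8K\}$. Define

$$E_j=Q(Y_j)\prod_{i\in\mathcal J,\ i>j}\big(1-Q(Y_i)\big).$$

The $Y_j$ are nonnegative integers. By (7) and the choice of $j^*$, we have $Q(Y_{j^*})=1$ and $Q(Y_i)=0$ for $i>j^*$. Thus $E_{j^*}=1$, and $E_j=0$ for $j>j^*$. For $j<j^*$, the product contains the zero factor $1-Q(Y_{j^*})$, so again $E_j=0$.

By Lemma 4, each $E_j$ has width at most $(2nW)^{8K|\mathcal J|}$, which is the stated bound. □

### A.2 Proof of Proposition 11

We use the following published fact. It is the pattern matrix method (Sherstov, 2011) applied to the $\Omega(\sqrt k)$ lower bound on the approximate degree of OR (Nisan & Szegedy, 1994).

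**Fact 12.** *There is $c>0$ such that, for every positive multiple $k$ of four, there are families $\mathcal X,\mathcal Y$ of subsets of $\{1,\dots,k\}$ and a real matrix $\Psi$ on $\mathcal X\times\mathcal Y$ with*

$$\sum_{x,y}|\Psi(x,y)|=1,\qquad\sum_{x\cap y=\emptyset}\Psi(x,y)\ge\frac13,\qquad\|\Psi\|\le\frac{2^{-c\sqrt k}}{\sqrt{|\mathcal X||\mathcal Y|}}.$$

*Here $\|\cdot\|$ is the spectral norm.*

*Proof of Proposition 11.* The hidden state lies in $\{0,\dots,k\}$ and never changes. State $0$ has initial probability $1/(8k+1)$, and each other state has probability $8/(8k+1)$. The action $\mathit{look}_j$ shows $1$ if the state is $j$, and $0$ otherwise. The action $\mathit{wait}$ always shows $0$. The test is that $\mathit{look}_0$ shows $1$.

For $x\subseteq\{1,\dots,k\}$, consider the $k$ actions whose $j$th member is $\mathit{wait}$ if $j\in x$, and $\mathit{look}_j$ otherwise. Let $w_x$ be this sequence with every observation equal to $0$. Then $p(w_xw_y)\ge1/(8k+1)$, and the correct prediction at $w_xw_y$ is

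$$P(x,y)=\frac1{1+8|x\cap y|}.$$

This is within $1/9$ of the indicator that $x$ and $y$ are disjoint.

If the model has dimension $R$, its matrix of outputs $F(x,y)=\iota A_{w_x}A_{w_y}\beta$ has rank at most $R$.

Let $\nu$ be the equal mixture of $|\Psi|$ and the uniform distribution on $\mathcal X\times\mathcal Y$. The policy $\pi_0$ draws $(x,y)$ from $\nu$ and takes the actions of $w_xw_y$.

Under condition 1, every entry of $F$ is within $1/10$ of $P$, because $1/(9n)<1/(8k+1)$. Under condition 2, $\mathbb E_\nu(F-P)^2\le(8k+1)/(900n)$. In either case,

$$\mathbb E_\nu(F-P)^2\le\frac1{100}.$$

The root mean squared error under each component of $\nu$ is therefore less than $1/7$. The first component gives

$$\langle\Psi,F\rangle\ge\frac13-\frac19-\frac17=\frac5{63}.$$

The second gives the Frobenius norm bound $\|F\|_{\mathrm F}\le\frac87\sqrt{|\mathcal X||\mathcal Y|}$. Hence

$$\frac5{63}\le\|\Psi\|\,\sqrt R\,\|F\|_{\mathrm F}\le\frac87\,2^{-c\sqrt k}\sqrt R,$$

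and $R=2^{\Omega(\sqrt n)}$. □
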